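\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assu}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\epsilon}
\newcommand{\bx}{\bar x}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\argmin}{\mathop{\mathrm{argmin}}}

\title{IRLS for Sparse Recovery:\\ Short Proofs of Convergence and of Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iteratively reweighted least squares (IRLS) is a standard method for recovering a sparse vector from few linear measurements. Aravkin, Burke, and He modified the IRLS algorithm of Daubechies, DeVore, Fornasier, and G\"unt\"urk. They proved that, under the null space property of order $K$ with any constant $\gamma<1$, the modified algorithm always converges and recovers every $K$-sparse vector, while the original algorithm can fail.

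This note gives a short, self-contained proof of their convergence theorem. A one-line identity shows that an IRLS step does at least as well as a proximal model of the smoothed objective, and it then suffices to identify a single cluster point. The argument needs no estimate on the distance between iterates and no stability theorem for $\ell_1$ minimization. The same inequality gives a global linear rate for every $\gamma<1$. We also reduce the proof of failure to one invariant region, which shows that the original algorithm fails from its default initialization as well.
\end{abstract}

\section{Introduction}
Let $\Phi\in\R^{\ell\times N}$ with $\ell<N$, and suppose that the affine set $\cF:=\{x\mid \Phi x=y\}$ is non-empty. Compressed sensing looks for an element of $\cF$ that is \emph{$K$-sparse}, meaning that at most $K$ of its entries are nonzero. The usual approach is to solve the basis pursuit problem
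\begin{equation}\label{BP}\tag{BP}
\min_{x\in\cF}\norm{x}_1 .
\end{equation}
If $\Phi$ has the null space property of order $K$ with constant $\gamma\in(0,1)$, then any $K$-sparse element of $\cF$ is the only solution of \ref{BP}.

IRLS methods replace \ref{BP} by a sequence of weighted least squares problems governed by a decreasing smoothing parameter. Daubechies, DeVore, Fornasier, and G\"unt\"urk \cite{DDFG} proved that their version, DDFG-IRLS, recovers $k$-sparse vectors for $k<K-2\gamma/(1-\gamma)$. Aravkin, Burke, and He \cite{ABH} showed that it can fail at $k=K$, and repaired it by changing the update of the smoothing parameter. Their main convergence result \cite[Theorem III.5]{ABH} is Theorem \ref{th:main} below.

The proof in \cite{ABH} adapts that of \cite{DDFG}, which is also presented in \cite[Section 15.3]{FR} and \cite{Lu}. It controls distances between iterates in two ways. When the smoothing parameter has a positive limit, it uses weighted orthogonality to prove that the steps are square summable, and then applies the Cauchy--Schwarz inequality. When the limit is zero, it compares two subsequences by means of a stability estimate imported from \cite[Section 4]{DDFG}. In this note we remove both arguments. All cluster points have the same objective value, so the sequence converges once \emph{one} of them is known to be the unique minimizer of the limiting objective. When the limit is zero, the update rule supplies such a point. When it is positive, the inequality \eqref{eq:prox} does so. That inequality involves the next iterate only through its objective value, and so it passes to the limit with no information about the steps.

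Later work has concentrated on rates. For a variant with different weights and a different update, K\"ummerle, Mayrink Verdun, and St\"oger \cite{KMS} proved global linear convergence when $\gamma<1/2$. Peng, K\"ummerle, and Vidal \cite{PKV} reached $\gamma<3/4$ in the regression formulation, and \cite{KMaS} treats the nuclear norm. These results concern other algorithms and do not contain Theorem \ref{th:main}. Inequalities of the form \eqref{eq:prox} are a known tool for majorization-minimization with a fixed objective; see Mairal \cite[Lemma 2.1]{Mairal}, who builds on Nesterov \cite{Nesterov}, and see Beck \cite{Beck} for IRLS with fixed smoothing. Our contribution is to show that this tool, together with the most elementary consequence of the null space property, proves the whole theorem for the adaptive algorithm.

Section \ref{sec:alg} states the algorithm. Section \ref{sec:conv} proves the convergence theorem and then turns to rates. Section \ref{sec:fail} gives a short proof that DDFG-IRLS can fail. None of the proofs relies on a cited result.

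\section{The Modified IRLS Algorithm}\label{sec:alg}
For an index set $T$, let $x_T$ agree with $x$ on $T$ and vanish elsewhere, and put
\[
\sigma_K(x):=\min_{|T|\le K}\norm{x_{T^c}}_1 .
\]
The function $\sigma_K$ is continuous, and its zeros are the $K$-sparse vectors. Fix $\eta\in(0,1)$ and write $c:=\eta(1-\gamma)$. Starting from any $x^0\in\R^N$ and $\eps_0=1$, the algorithm of \cite{ABH} computes
\begin{equation}\label{eq:alg}
x^{n+1}:=\argmin_{x\in\cF}\sum_{i=1}^N\frac{x_i^2}{\sqrt{(x_i^n)^2+\eps_n^2}},
\qquad
\eps_{n+1}:=\min\Big\{\eps_n,\ \frac{c\,\sigma_K(x^{n+1})}{N}\Big\}.
\end{equation}
It stops if $\eps_{n+1}=0$, and we then regard both sequences as constant from that index on. Note that $x^n\in\cF$ for $n\ge1$, and that $\eps:=\lim_n\eps_n$ exists.

\section{Convergence}\label{sec:conv}
As in \cite{DDFG,ABH}, we work with the smoothed objective
\[
J(x,\tau):=\sum_{i=1}^N\sqrt{x_i^2+\tau^2}\quad(\tau\ge0),
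\qquad J_n:=J(x^n,\eps_n).
\]
It is non-decreasing in $\tau$, it satisfies $\norm{x}_1\le J(x,\tau)\le\norm{x}_1+N\tau$, and for $\tau>0$ it is smooth and strictly convex in $x$.

\begin{assu}[Null Space Property (NSP)]\label{as:nsp}
The constant $\gamma$ lies in $(0,1)$, and $\norm{h_T}_1\le\gamma\norm{h_{T^c}}_1$ whenever $\Phi h=0$ and $|T|\le K$.
\end{assu}

The convergence theorem uses the NSP only through the following classical observation.

\begin{lemma}[Sparse solutions are sharp minimizers]\label{lem:sharp}
Let Assumption \ref{as:nsp} hold, and let $x^*\in\cF$ be $K$-sparse with support $T$. With $\beta:=(1-\gamma)/(1+\gamma)$,
\begin{equation}\label{eq:sharp}
\norm{x}_1-\norm{x^*}_1\ \ge\ (1-\gamma)\norm{x_{T^c}}_1\ \ge\ \beta\norm{x-x^*}_1
\qquad\forall\,x\in\cF .
\end{equation}
In particular, $x^*$ is the unique solution of \ref{BP}.
\end{lemma}
\begin{proof}
For $h:=x-x^*$ we have $h_{T^c}=x_{T^c}$ and $\norm{x}_1\ge\norm{x^*}_1-\norm{h_T}_1+\norm{h_{T^c}}_1$. Both inequalities now follow from $\norm{h_T}_1\le\gamma\norm{h_{T^c}}_1$.
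\end{proof}

It uses the least squares step only through the next inequality.

\begin{lemma}[Proximal inequality]\label{lem:prox}
If $\eps_n>0$, then
\begin{equation}\label{eq:prox}
J_{n+1}\ \le\ J(z,\eps_n)+\frac{\norm{z-x^n}_2^2}{2\eps_n}
\qquad\forall\,z\in\cF .
\end{equation}
\end{lemma}
\begin{proof}
Put $f(t):=\sqrt{t^2+\eps_n^2}$ and
\[
Q(z):=\sum_{i=1}^N\frac{f(z_i)^2+f(x_i^n)^2}{2f(x_i^n)}
=J(z,\eps_n)+\sum_{i=1}^N\frac{\big(f(z_i)-f(x_i^n)\big)^2}{2f(x_i^n)} .
\]
By the first expression, $x^{n+1}$ minimizes $Q$ on $\cF$. By the second, $J_{n+1}\le Q(x^{n+1})$. Hence $J_{n+1}\le Q(z)$, and \eqref{eq:prox} follows because $f$ is $1$-Lipschitz and $f\ge\eps_n$.
\end{proof}

\begin{theorem}[Convergence {\cite[Theorem III.5]{ABH}}]\label{th:main}
Let Assumption \ref{as:nsp} hold. For every $x^0\in\R^N$, the iterates \eqref{eq:alg} converge to some $\bx\in\cF$. In addition:
\begin{enumerate}
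\item[(1)] If $\eps=0$, then $\bx$ is $K$-sparse and is the unique solution of \ref{BP}.
\item[(2)] If $\cF$ contains a $K$-sparse vector $x^*$, then $\eps=0$, and $\bx=x^*$ is the unique solution of \ref{BP}.
\end{enumerate}
\end{theorem}
\begin{proof}
If the algorithm stops, its last iterate is $K$-sparse and Lemma \ref{lem:sharp} gives every claim. Otherwise, \eqref{eq:prox} with $z=x^n$ shows that $\{J_n\}_{n\ge1}$ decreases to a limit $L$. The iterates are then bounded, since $\norm{x^n}_1\le J_1$, and every cluster point $\bx$ lies in $\cF$ and satisfies $J(\bx,\eps)=L$. So it suffices to find one cluster point that is the unique minimizer of $J(\cdot,\eps)$ on $\cF$: it will be the only cluster point, and hence the limit.

Suppose $\eps=0$. Then $\eps_n<\eps_{n-1}$ for infinitely many $n$, and along these indices $c\,\sigma_K(x^n)=N\eps_n\to0$. Thus some cluster point is $K$-sparse. By Lemma \ref{lem:sharp}, it is the unique minimizer of $J(\cdot,0)=\norm{\cdot}_1$. This also proves (1).

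Suppose $\eps>0$. Taking limits in \eqref{eq:prox} along a subsequence on which $x^n\to\bx$ gives
\[
J(\bx,\eps)=L\ \le\ J(z,\eps)+\frac{\norm{z-\bx}_2^2}{2\eps}\qquad\forall\,z\in\cF .
\]
The right-hand side is therefore minimized at $z=\bx$, where its quadratic term has zero gradient. Hence $\bx$ satisfies the first-order optimality condition on $\cF$ for the strictly convex function $J(\cdot,\eps)$, and is its unique minimizer.

It remains to prove (2). The update rule and \eqref{eq:sharp} give
\begin{equation}\label{eq:gap}
N\eps_n\ \le\ \eta(1-\gamma)\sigma_K(x^n)\ \le\ \eta\big(\norm{x^n}_1-\norm{x^*}_1\big)\qquad\forall\,n\ge1 .
\end{equation}
Since $\norm{\bx}_1\le J(\bx,\eps)\le J(x^*,\eps)\le\norm{x^*}_1+N\eps$, the limit of \eqref{eq:gap} yields $N\eps\le\eta N\eps$. Thus $\eps=0$, and $\bx=x^*$ by (1) and Lemma \ref{lem:sharp}.
\end{proof}

This completes the proof of the main theorem. The same two lemmas also give a global rate. We test \eqref{eq:prox} at a point between $x^n$ and $x^*$, as is done for fixed objectives in \cite{Nesterov,Mairal}. For IRLS, the plan of moving toward $x^*$ and comparing $\eps_n$ with the objective gap comes from \cite{KMS}. The proof does not use Theorem \ref{th:main}, so it is also a second proof of part (2), free of compactness.

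\begin{theorem}[Global Linear Convergence]\label{th:global}
Let Assumption \ref{as:nsp} hold, and let $x^*\in\cF$ be $K$-sparse. Set $g_n:=J_n-\norm{x^*}_1$ and $M:=\max\{g_1,\,3N/c\}$. Then
\[
\beta\norm{x^n-x^*}_1\ \le\ g_n\ \le\ \Big(1-\frac{(1-\eta)^2\beta^2}{2M}\Big)^{n-1}g_1
\qquad\forall\,n\ge1 .
\]
\end{theorem}
\begin{proof}
The first inequality follows from \eqref{eq:sharp}. If $\eps_n=0$, then $x^n=x^*$ and $g_{n+1}=g_n=0$, so let $\eps_n>0$. By \eqref{eq:gap} we have $N\eps_n\le\eta g_n$, and therefore $t:=(1-\eta)\beta^2\eps_n/g_n$ lies in $(0,1)$. Take $z=(1-t)x^n+tx^*$ in \eqref{eq:prox}. Convexity of $J(\cdot,\eps_n)$ and the bound $\norm{x^n-x^*}_2\le g_n/\beta$ give
\[
g_{n+1}\ \le\ (1-t)g_n+t\eta g_n+\frac{t^2g_n^2}{2\beta^2\eps_n}
\ =\ g_n-\tfrac12(1-\eta)^2\beta^2\eps_n .
\]
It remains to check that $g_n\le M\eps_n$. If $\eps_n=1$, this follows from $g_n\le g_1$. Otherwise $N\eps_n=N\eps_m=c\,\sigma_K(x^m)$ for some $1\le m\le n$. Let $S$ index the $K$ entries of $x^m$ of largest magnitude. The NSP applied to $x^m-x^*$ gives
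\[
\norm{x^m_S}_1-\norm{x^*_S}_1\le\sigma_K(x^m)+\norm{x^*_{S^c}}_1,
\]
that is, $\norm{x^m}_1-\norm{x^*}_1\le2\sigma_K(x^m)$. Hence $g_n\le g_m\le2\sigma_K(x^m)+N\eps_m\le3N\eps_n/c$.
\end{proof}

For completeness we include the local rate of \cite{ABH}, which does not depend on $N$. Here the argument of \cite[Theorem 6.1]{DDFG} and \cite{ABH} is already short, and we only condense it.

\begin{theorem}[Local Linear Convergence {\cite[Theorem III.6]{ABH}}]\label{th:local}
Let Assumption \ref{as:nsp} hold, and let $x^*\in\cF$ be $K$-sparse with support $T\neq\emptyset$. Choose $0<\rho<1-\gamma(1+c)$, and set $\mu:=\gamma(1+c)/(1-\rho)<1$ and $E_n:=\norm{x^n_{T^c}}_1$. There is a smallest $n_0\ge1$ with $E_{n_0}\le\rho\min_{i\in T}|x_i^*|$, and for all $n\ge n_0$,
\[
E_{n+1}\le\mu E_n,\qquad
\norm{x^n-x^*}_1\le(1+\gamma)\mu^{n-n_0}\norm{x^{n_0}-x^*}_1 .
\]
\end{theorem}
\begin{proof}
The index $n_0$ exists by Theorem \ref{th:main}. Suppose $n\ge1$ and $E_n\le\rho\min_{i\in T}|x_i^*|$. As before, we may assume $\eps_n>0$. Put $d_i:=\sqrt{(x_i^n)^2+\eps_n^2}$. For $i\in T$, the NSP gives $d_i\ge|x_i^*|-\gamma E_n\ge(1-\rho)|x_i^*|$, while the update rule gives $\sum_{i\notin T}d_i\le E_n+N\eps_n\le(1+c)E_n$. With $h:=x^{n+1}-x^*$, optimality in \eqref{eq:alg} implies $\sum_i x_i^{n+1}h_i/d_i=0$. By the Cauchy--Schwarz inequality and the NSP,
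\[
E_{n+1}^2\le\Big(\sum_{i\notin T}d_i\Big)\sum_{i=1}^N\frac{h_i^2}{d_i}
=\Big(\sum_{i\notin T}d_i\Big)\sum_{i\in T}\frac{-x_i^*h_i}{d_i}
\le(1+c)E_n\,\frac{\gamma E_{n+1}}{1-\rho}.
\]
So $E_{n+1}\le\mu E_n$, and the hypothesis on $E_n$ passes to $E_{n+1}$. Induction and $\norm{x^n-x^*}_1\le(1+\gamma)E_n$ finish the proof.
\end{proof}

If $T=\emptyset$, then $y=0$ and the algorithm stops at $x^1=x^*=0$.

\section{Failure of DDFG-IRLS}\label{sec:fail}
DDFG-IRLS takes the same least squares step as \eqref{eq:alg}, but sets
\[
\eps_{n+1}:=\min\{\eps_n,\ r_{K+1}(x^{n+1})/N\},
\]
where $r_j(x)$ is the $j$th largest of $|x_1|,\dots,|x_N|$. We use the example of \cite[Section IV]{ABH}. The proof given there determines $\eps_n$ exactly and follows a monotone scalar recursion to its limit. We show that a lower barrier is enough.

Let $k\ge1$, $K=k$, $N=k(2k+1)$, and $N/\sqrt{N^2+1}<\gamma<1$. Then $\gamma>k/(k+1)$, so $\alpha:=\gamma(k+1)/k>1$. Form $A\in\R^{N\times k}$ by stacking $2k+1$ copies of $I_k$ and changing the $(1,1)$ entry to $\alpha$ in the first $k$ copies. Let $\tilde e$ be the indicator vector of the $k$ changed rows. Given $z^*\in\R^k$ and $0<\delta\le N$, set $b:=Az^*+\delta\tilde e$, choose $\Phi$ whose null space is the range of $A$, and let $y:=-\Phi b$. Then $\cF=\{Az-b\mid z\in\R^k\}$.

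In each column of $A$, any $k$ or fewer entries sum to at most $k\alpha=\gamma(k+1)$, and the remaining entries sum to at least $k+1$. The columns have disjoint supports, so Assumption \ref{as:nsp} holds. By Lemma \ref{lem:sharp}, the $k$-sparse vector $x^*:=Az^*-b=-\delta\tilde e$ is the unique solution of \ref{BP}.

The entries of $Az-b$ that depend on $z_1$ are $k+1$ copies of $u:=z_1-z_1^*$ and $k$ copies of $-v$, where $v:=\delta-\alpha u$. Write $u_n,v_n$ for their values at $x^n=Az^n-b$, and define
\[
s_*:=\sqrt{\gamma^2(N^2+1)-N^2}\in(0,\gamma),\qquad
v_*:=\frac{\delta}{1+\alpha s_*},\qquad
u_*:=s_*v_*,\qquad \eps_*:=\frac{u_*}{N}.
\]
Note that $\alpha u_*+v_*=\delta$ and $0<u_*<v_*<N$.

\begin{theorem}\label{th:fail}
If $\eps_0=1$ and $u_*\le u_0\le\delta/\alpha$, then the DDFG-IRLS iterates satisfy $u_n\ge u_*>0$ for all $n$. In particular, $z^n\nrightarrow z^*$ and $x^n\nrightarrow x^*$.
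\end{theorem}
\begin{proof}
We show by induction that $u_n\ge u_*$, $0\le v_n\le v_*$, and $\eps_n\ge\eps_*$. These bounds hold for $n=0$. The least squares problem separates in the coordinates of $z$, so $u_{n+1}$ minimizes
\[
\frac{(k+1)u^2}{\sqrt{u_n^2+\eps_n^2}}+\frac{k(\delta-\alpha u)^2}{\sqrt{v_n^2+\eps_n^2}} .
\]
Setting the derivative to zero gives $u_{n+1}=s\,v_{n+1}$, where $s>0$ and
\[
s^2=\gamma^2\,\frac{u_n^2+\eps_n^2}{v_n^2+\eps_n^2}
\ \ge\ \gamma^2\,\frac{u_*^2+\eps_n^2}{v_*^2+\eps_n^2}
\ \ge\ \gamma^2\,\frac{u_*^2+\eps_*^2}{v_*^2+\eps_*^2}
=\frac{\gamma^2(N^2+1)\,s_*^2}{N^2+s_*^2}=s_*^2 .
\]
The second inequality uses $u_*<v_*$. Hence $v_{n+1}=\delta/(1+\alpha s)\in(0,v_*]$, and so $u_{n+1}\ge u_*$. Finally, $k+1$ entries of $x^{n+1}$ equal $u_{n+1}$, which gives $r_{k+1}(x^{n+1})\ge u_*$ and $\eps_{n+1}\ge\eps_*$.
\end{proof}

This contains \cite[Theorem IV.1]{ABH}. In our notation, that theorem assumes
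\[
\frac{4N^2+1}{4N^2+4}\le\gamma^2<1
\qquad\text{and}\qquad
\frac{\delta}{\alpha+\gamma/s_*}<u_0<\frac{\delta}{\alpha+1},
\]
and these conditions imply ours because $u_*=\delta/(\alpha+1/s_*)$. The proof also covers the default initialization of \cite{DDFG}, in which $\eps_0=1$ and all initial weights equal one. In that case the first step has $s=\gamma>s_*$, and the induction starts at $n=1$.

\section{Discussion}
The proof of Theorem \ref{th:main} keeps from \cite{DDFG,ABH} the smoothed objective, the distinction between $\eps=0$ and $\eps>0$, and the final comparison with $x^*$. It dispenses with the orthogonality relation, the summability of the steps, the Cauchy--Schwarz estimate, the comparison of subsequences, and the two stability lemmas \cite[Lemmas 4.2 and 4.3]{DDFG}.

Since the least squares step enters only through \eqref{eq:prox}, two extensions follow at once. First, Theorems \ref{th:main} and \ref{th:global} hold with the same proofs when $\cF$ is any non-empty closed convex subset of $\{x\mid\Phi x=y\}$, for instance the set of nonnegative solutions. Second, Theorem \ref{th:main} remains true if $x^{n+1}\in\cF$ attains the minimum in \eqref{eq:alg} only to within $\delta_n\ge0$, where $\sum_n\delta_n<\infty$. The right-hand side of \eqref{eq:prox} then gains the term $\delta_n/2$, so $J_n$ still converges and the rest of the proof is unchanged.

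\end{document}
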